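# Private Linear Computation with Matrix Coefficients for Coded Databases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study private linear computation (PLC) from databases that store $f$ messages with an $[n,k]$ linear code over $\mathbb F_q$, when the coefficients of the desired linear combination are matrices rather than scalars. Such a function mixes the symbols of a message and does not commute with the encoder. Recovery must be error-free. For every binary code and every collusion pattern, we show that the capacity as $f\to\infty$ is the reciprocal of the value of a linear program defined by the supports of the subcodes. Over other fields the same formula holds for linear protocols, and it equals $(1-t/n)/k$ for maximum distance separable (MDS) codes with $t\le n-k$ colluding databases. For noncolluding databases and a class of codes of rate below $1/2$, we also find the exact capacity for any finite number of generic candidate functions, again for binary codes or linear protocols. Finally, nonlinear protocols improve the asymptotic rate by a factor of at most $\min\{q-1,k\}$, and we construct MDS codes over large fields for which this factor is arbitrarily close to $k$.

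## I. Introduction

In private information retrieval (PIR) [1], a user downloads one of $f$ messages from $n$ databases without telling any database which one. The best download rate was found for replicated data in [2] and for MDS-coded data in [3]. Kumar *et al.* [4] showed that the MDS rate is also attained by a larger class of codes, called MDS-PIR capacity-achieving codes.

In private linear computation (PLC) [5], [6], the user wants a linear combination of the messages instead. Obead, Lin, Rosnes, and Kliewer [7] proved that for an $[n,k]$ MDS-PIR capacity-achieving code and candidate combinations of rank $r$, the PLC capacity is

$$\Bigl(1-\frac kn\Bigr)\Bigl[1-\Bigl(\frac kn\Bigr)^{r}\Bigr]^{-1}.\tag{1}$$

Thus computation costs no more than retrieval. This result depends on each message being multiplied by a single scalar, so that every database can form its own coded piece of the desired function. The extensions to polynomials in [8], [9] likewise apply one function to each symbol position separately.

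Many linear functions are not of this kind. An inner product with a private weight vector, a private filter, or a sum of privately permuted messages multiplies each message by a *matrix*. With replicated storage, a database can treat each symbol position as a separate message. With coded storage it cannot, since it holds only a mixture of the positions. Running the scheme of [7] once for each matrix entry gives the asymptotic rate $(1-k/n)/k^2$. The best possible rate does not appear to have been studied.

The closest results are the following. Linear programs give the capacity of replicated PIR under arbitrary collusion [10], and the asymptotic capacity of PLC with graph-based replication [11], [12]. Those models have no prescribed code that mixes the symbols of a message. Without privacy, linear functions of coded data are studied in [13], [14]. In secure matrix multiplication with the inner dimension split into $k$ parts, the user chooses the encoding, and the codes of [15] download more than $k$ symbols per output symbol.

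In this work, we determine the asymptotic capacity of PLC with matrix coefficients for every binary linear code and every collusion pattern. Over other fields we determine it for linear protocols. For the best codes and noncolluding databases the answer is $(1-1/n)/k$: the code costs a factor of $k$, and privacy then costs only as much as it does for replicated data. For a class of low-rate codes we also prove an exact counterpart of (1). The converse evaluates a protocol on messages of rank one, which turns a coded system into a replicated one. Over $\mathbb F_2$ this step loses nothing, even for nonlinear protocols. Over large fields a loss is unavoidable, as we show by constructing MDS codes on which a nonlinear protocol has rate close to $1$.

## II. Definitions and Problem Statement

### A. Notation and Definitions

We write $[a:b]=\{a,\dots,b\}$ and $Q_{\mathcal S}=(Q_j)_{j\in\mathcal S}$. The Kronecker product is $\otimes$, and entropies are in $q$-ary units. Throughout, $\mathscr C$ is an $[n,k]$ code over $\mathbb F_q$ whose generator matrix $G=(g_{i,j})$ has nonzero columns $g_1,\dots,g_n$. An *information set* is a set of $k$ coordinates whose columns are linearly independent. The support $\chi(\mathscr D)$ of a linear subcode $\mathscr D$ is the set of coordinates at which some word of $\mathscr D$ is nonzero. The generalized Hamming weight $d_s$ is the smallest support size of an $s$-dimensional subcode.

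### B. System Model

The messages $W^{(1)},\dots,W^{(f)}$ are independent and uniform in $\mathbb F_q^{\beta\times k}$, where the protocol may choose $\beta$. The $i$-th column of $W^{(m)}$ is $W^{(m)}_i$. As in [7], each row is encoded with $\mathscr C$, so database $j$ stores

$$C_j=\bigl(W^{(1)}g_j\,|\cdots|\,W^{(f)}g_j\bigr),$$

which is uniform in $\mathbb F_q^{\beta\times f}$. A *collusion pattern* $\mathscr T$ is a collection of subsets of $[1:n]$ whose union is $[1:n]$. For *$t$-collusion* it consists of all sets of size $t$, and $t=1$ is the noncolluding case.

### C. Private Linear Computation with Matrix Coefficients

Fix an output width $p\ge1$. The user wants one of $\mu$ candidate functions

$$X^{(v)}=\sum_{m=1}^f W^{(m)}V_{v,m},\qquad V_{v,m}\in\mathbb F_q^{k\times p},\quad v\in[1:\mu],$$

each consisting of $\mathsf L=\beta p$ symbols. The problem of [7] is the case in which $p=k$ and every $V_{v,m}$ is a multiple of the identity. We consider two kinds of candidate families.

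* The *complete* family contains all $q^{fkp}$ choices of coefficients.
* Let $V_v$ be the $f\times kp$ matrix whose $m$-th row lists the entries of $V_{v,m}$. A family is *generic* if $(V_1|\cdots|V_\mu)$ has rank $\mu kp$. For fixed $\mu$, a uniformly random family is generic with probability tending to one as $f\to\infty$.

To obtain $X^{(v)}$, the user sends discrete random queries $Q^{(v)}=(Q^{(v)}_1,\dots,Q^{(v)}_n)$ that are independent of the messages. Database $j$ returns $A_j^{(v)}=\psi_j(Q_j^{(v)},C_j)$.

**Definition 1.** A *protocol* must satisfy the following conditions.

* [Privacy] For each $\mathcal T\in\mathscr T$, the distribution of $Q^{(v)}_{\mathcal T}$ does not depend on $v$.
* [Recovery] $H\bigl(X^{(v)}\mid A^{(v)}_{[1:n]},Q^{(v)}\bigr)=0$ for all $v$.

It is *linear* if, for every query, $\psi_j$ is an $\mathbb F_q$-linear function of $C_j$.

**Definition 2.** The rate is $\mathsf R=\mathsf L/\mathsf D$, where $\mathsf D$ is the expected number of downloaded $q$-ary symbols. The *capacity* and the *linear capacity* are the suprema of $\mathsf R$ over all protocols and over all linear protocols. For the complete family we denote them by $\mathsf C_f$ and $\mathsf C_f^{\rm lin}$.

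Answers are self-delimiting given the query. The converse uses this only through the bound $\mathsf D\ge\sum_jH(A_j\mid Q_j)$. Here and below we omit $v$ from quantities that, by privacy, do not depend on it.

### D. Robust Covers of a Code

**Definition 3.** A vector $x\in\mathbb R_{\ge0}^n$ is a *cover* of $\mathscr C$ if $\sum_{j\in\chi(\mathscr D)}x_j\ge\dim\mathscr D$ for every subcode $\mathscr D$. It is *robust* if it remains a cover when the entries in any one $\mathcal T\in\mathscr T$ are set to zero. The least weight of a robust cover is

$$\delta=\min\Bigl\{\sum_{j=1}^n x_j:\ x\ge0,\ \sum_{j\in\chi(\mathscr D)\setminus\mathcal T}x_j\ge\dim\mathscr D\ \text{ for all }\mathscr D\subseteq\mathscr C,\ \mathcal T\in\mathscr T\Bigr\}.\tag{2}$$

If there is no robust cover, we put $\delta=\infty$ and $1/\delta=0$.

**Lemma 1.** *A rational vector $x\ge0$ is a cover if and only if, for some $\nu\ge1$, there are information sets $\mathcal I_1,\dots,\mathcal I_\nu$, not necessarily distinct, such that each $j$ lies in at most $\nu x_j$ of them.*

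*Proof.* An information set meets $\chi(\mathscr D)$ in at least $\dim\mathscr D$ coordinates, which gives sufficiency.

For necessity we use a theorem of Edmonds [16]: in a matroid of rank $k$, a vector $x\ge0$ dominates a convex combination of indicator vectors of bases if $\sum_{j\notin\mathcal F}x_j\ge k-\operatorname{rank}\mathcal F$ for every set $\mathcal F$. For the columns of $G$, the subcode vanishing on $\mathcal F$ has dimension $k-\operatorname{rank}\mathcal F$, so a cover satisfies this hypothesis. Since $x$ is rational, the combination can be chosen rational, and we clear denominators. ∎

A code is MDS-PIR capacity-achieving [4], [7] when some list of information sets contains all coordinates equally often. By Lemma 1, this says that the constant vector $k/n$ is a cover.

## III. PLC Capacity with Matrix Coefficients

Our main result holds for every storage code and every collusion pattern.

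**Theorem 1.** *Consider the complete family with $f\ge kp$, and let $N=\lfloor f/(kp)\rfloor$. Then*

$$\frac1\delta\le\mathsf C^{\rm lin}_f\le\frac1\delta+\frac1N,\qquad\qquad \mathsf C_f\le\min\{q-1,k\}\Bigl(\frac1\delta+\frac1N\Bigr).$$

*In particular, $\lim_{f\to\infty}\mathsf C_f^{\rm lin}=1/\delta$ over every field, and $\lim_{f\to\infty}\mathsf C_f=1/\delta$ for every binary code.*

The codes with the smallest $\delta$ are described by the class used in [7].

**Corollary 1.** *For $t$-collusion with $1\le t<n$,*

$$\frac1\delta\le\frac1k\Bigl(1-\frac tn\Bigr).$$

*Equality holds if and only if deleting any $t$ coordinates of $\mathscr C$ leaves an MDS-PIR capacity-achieving code of dimension $k$. Equivalently, $d_s\ge t+s(n-t)/k$ for all $s\in[1:k]$.*

*Proof.* Averaging the constraints of (2) for $\mathscr D=\mathscr C$ over all $\mathcal T$ gives $\delta\ge kn/(n-t)$. Equality requires all these constraints to be tight, which forces $x_j=k/(n-t)$ for all $j$. The second condition states that this vector is a robust cover. By Lemma 1, so does the first. ∎

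Equality holds for MDS codes with $t\le n-k$. For $t=1$ it also holds whenever $k<n$ and the automorphism group is doubly transitive. Indeed, the punctured code then has dimension $k$ and a transitive group, so the orbit of an information set covers it evenly. This includes binary Reed–Muller and Hamming codes. For the $[7,4]$ Hamming code, the asymptotic capacity falls from $3/7$ with scalar coefficients to $3/14$ with matrix coefficients. In general, $(1-1/n)/k<1-k/n$ whenever $1<k<n-1$.

The next theorem is the counterpart of (1).

**Theorem 2.** *Consider noncolluding databases and a generic family of $\mu$ candidates. Suppose that*

$$n>2k\qquad\text{and}\qquad d_s\ge2+\frac{s(n-1)}k\quad\text{for all }1\le s<k.\tag{3}$$

*Then the linear capacity equals*

$$\frac1k\Bigl(1-\frac1n\Bigr)\Bigl[1-\Bigl(\frac1n\Bigr)^{\mu}\Bigr]^{-1}.\tag{4}$$

*If $q=2$, this is also the capacity. In both cases (4) remains an upper bound for codes that violate (3).*

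Every MDS code with $n>2k$ satisfies (3), because $d_s-2-s(n-1)/k=(n-1-k)(k-s)/k-1\ge0$. So does every binary simplex code with $k\ge3$: its weights $d_s=2^k-2^{k-s}$ are concave in $s$, and (3) holds at $s=1$ and $s=k-1$.

The complete family contains a generic family of size $N$. Hence, for $t=1$ and the codes attaining Corollary 1, the limits in Theorem 1 are approached exponentially fast in $f$.

Finally, the restriction to linear protocols over nonbinary fields cannot be dropped in general.

**Theorem 3.** *Let $k\ge2$, $h\ge1$, $\tau=k(k-1)$, and $n=(h+1)^\tau$. For every sufficiently large prime power $q_0$, there is an $[n,k]$ MDS code over the field of size $q=q_0^{h^\tau}$ such that, for noncolluding databases and all $f$ and $p$,*

$$\mathsf C_f\ge\Bigl(\frac h{h+1}\Bigr)^{\tau}.$$

This rate tends to $1$ as $h\to\infty$, whereas $1/\delta<1/k$. Thus the factor $k$ in Theorem 1 is the best possible among bounds that do not depend on $q$ or $n$.

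The schemes for the three theorems are given in Section IV, and the upper bounds are proved in Section V.

## IV. Achievable Schemes

It suffices to treat $p=1$, since the $p$ columns of $X^{(v)}$ can be computed separately with independent randomness. Each $V_{v,m}$ is then a column vector of length $k$.

In Sections IV-A to IV-D we take $\beta=\nu e$ and $\mathbb K=\mathbb F_{q^e}$, and identify $\mathbb F_q^\beta$ with $\mathbb K^\nu$ by an $\mathbb F_q$-linear map. Then $W^{(m)}\in\mathbb K^{\nu\times k}$, and the formulas for $C_j$ and $X^{(v)}$ are unchanged.

**Lemma 2.** *Let $x$ be a rational cover. For every multiple $\nu$ of a suitable integer, the numbers $\kappa_j=\nu x_j$ are integers and the following holds for all $e$. If the matrices $Y_j\in\mathbb K^{\nu\times\kappa_j}$ are independent and uniform, then*

$$M=(M_1|\cdots|M_n),\qquad M_j=g_j\otimes Y_j,$$

*has rank $k\nu$ with probability at least $1-k\nu/|\mathbb K|$.*

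*Proof.* Take $\mathcal I_1,\dots,\mathcal I_\nu$ from Lemma 1, repeating the list as needed. Consider the choice in which $Y_j$ consists of the unit vectors $\mathbf e_u$ with $j\in\mathcal I_u$, padded with zero columns. The vectors $g_j\otimes\mathbf e_u$, $j\in\mathcal I_u$, span $\mathbb K^k\otimes\mathbf e_u$ for each $u$, so this $M$ has rank $k\nu$. Hence some maximal minor of $M$ is a nonzero polynomial of degree $k\nu$ in the entries of the $Y_j$. The Schwartz–Zippel lemma gives the claim. ∎

### A. Query Generation

Assume $\delta<\infty$, and let $x$ be a rational optimal solution of (2). Apply Lemma 2, with a common $\nu$, to the covers obtained by zeroing $x$ on each $\mathcal T\in\mathscr T$. For large $e$, a union bound yields fixed matrices $Y_j\in\mathbb K^{\nu\times\nu x_j}$ such that

$$\operatorname{rank}\,(M_j)_{j\notin\mathcal T}=k\nu\qquad\text{for all }\mathcal T\in\mathscr T.\tag{5}$$

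As in high-rate homomorphic secret sharing [17], we fix the decoder first and fit the queries to it. Independently for each $m$, the user draws blocks $E^{(m)}_j\in\mathbb K^{\kappa_j\times\nu}$, $j\in[1:n]$, uniformly among the solutions of

$$\sum_{j=1}^nM_jE^{(m)}_j=V_{v,m}\otimes I_\nu.\tag{6}$$

Database $j$ receives $E^{(1)}_j,\dots,E^{(f)}_j$ and returns

$$A_j=\sum_{m=1}^fE_j^{(m)}W^{(m)}g_j\in\mathbb K^{\kappa_j}.\tag{7}$$

### B. Recovery, Privacy, and Achievable Rate

The $i$-th block row of (6) reads $\sum_jg_{i,j}Y_jE_j^{(m)}=(V_{v,m})_iI_\nu$. Therefore

$$\sum_jY_jA_j=\sum_{m,i}\Bigl(\sum_jg_{i,j}Y_jE_j^{(m)}\Bigr)W_i^{(m)}=\sum_{m,i}(V_{v,m})_iW^{(m)}_i=X^{(v)}.\tag{8}$$

By (5), every value of $(E_j^{(m)})_{j\in\mathcal T}$ extends to the same positive number of solutions of (6). The queries seen by $\mathcal T$ are thus uniform for every $v$.

The user obtains $\nu$ symbols of $\mathbb K$ by downloading $\sum_j\kappa_j=\nu\delta$ of them. The protocol is linear and has rate $1/\delta$, which proves the lower bound of Theorem 1.

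### C. Example

The example of [7] uses noncolluding databases and the $[4,2]$ code with codewords $(a,b,a+b,a+b)$. The words $(1,-1,0,0)$ and $(1,0,1,1)$ give the constraints $x_1\ge1$, $x_2\ge1$, and $x_3+x_4\ge1$. The vector $(1,1,1,0)$ is a robust cover, so $\delta=3$.

To compute $\sum_m(u_ma_m+w_mb_m)$, the user draws a uniform $r\in\mathbb F_q^f$ and sends $u-r$, $w-r$, and $r$ to the first three databases. Each returns the inner product of its query with its content, and the three answers add up to the desired value. For $q=2$, Theorem 1 shows that this rate of $1/3$ is asymptotically optimal. With scalar coefficients the limit is $1/2$.

### D. Finitely Many Candidate Functions

We now achieve (4). Following an idea from replicated PIR [18], we arrange that a database sometimes receives the zero query and sends nothing. The difficulty is to do so privately while keeping a decoder of the form (8).

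***1) A random decoder.*** Let $\kappa=k\nu/(n-1)$, and let $Y_1,\dots,Y_n\in\mathbb K^{\nu\times\kappa}$ be independent and uniform. Let $\mathcal E$ be the event that both of the following hold.

* (a) For every $\rho$, the square matrix $M_{-\rho}=(M_j)_{j\ne\rho}$ is invertible.
* (b) For all distinct $j,\rho,l$, the columns of $g_l\otimes I_\nu$ and of the $M_i$ with $i\notin\{j,\rho,l\}$ span $\mathbb K^{k\nu}$.

For (a), consider the vector that is $0$ at $\rho$ and $k/(n-1)$ elsewhere. For (b), consider the vector that is $0$ at $j$ and $\rho$, is $1$ at $l$, and is $k/(n-1)$ elsewhere. By (3), each puts weight at least $(d_s-2)k/(n-1)\ge s$ on the support of a subcode of dimension $1\le s<k$. Their total weights are $k$ and $k+1-2k/(n-1)\ge k$. So both are covers.

By Lemma 2, we can fix $\nu$ so that $\Pr[\mathcal E]\to1$ as $e\to\infty$. Put $\epsilon=1/\Pr[\mathcal E]-1$. The user privately draws $Y=(Y_1,\dots,Y_n)$ conditioned on $\mathcal E$.

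***2) Preliminary queries.*** The query to database $j$ consists of matrices $F_j^{(1)},\dots,F_j^{(\mu)}\in\mathbb K^{\kappa\times k\nu}$.

* For the desired index $v$, the user draws $\rho\in[1:n]$ uniformly, sets $F^{(v)}_\rho=0$, and takes the other $F_j^{(v)}$ to be the block rows of $M_{-\rho}^{-1}$. Thus $\sum_jM_jF_j^{(v)}=I_{k\nu}$.
* Independently for each $u\ne v$, with probability $1/n$ the user sets $F^{(u)}_j=0$ for all $j$. Otherwise, the user draws a uniform solution of $\sum_jM_jF_j^{(u)}=0$.

Database $j$ forms $E_j^{(m)}=\sum_uF_j^{(u)}(V_{u,m}\otimes I_\nu)$ and answers by (7), except that it sends nothing if its whole query is zero. Equation (6) holds, so (8) recovers $X^{(v)}$. Each query is zero with probability at least $n^{-\mu}$.

***3) Distribution of a query.*** Let $\Pi$ be the distribution on $\mathbb K^{\kappa\times k\nu}$ that outputs $0$ with probability $1/n$ and a uniform matrix otherwise. We claim that the distribution $P_j^{(v)}$ of the preliminary query satisfies the pointwise bound

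$$P_j^{(v)}\le(1+\epsilon)\,\Pi^{\otimes\mu}.\tag{9}$$

Given $(Y,\rho)$, property (a) shows that the matrices $F_j^{(u)}$, $u\ne v$, are independent with distribution $\Pi$. The matrix $F_j^{(v)}$ is determined by $(Y,\rho)$ and is zero when $\rho=j$. It therefore suffices to show that, for each fixed $\rho\neq j$, its distribution is at most $1+\epsilon$ times the uniform one.

Let $\Phi$ be a possible value of $F_j^{(v)}$. Every $Y$ in $\mathcal E$ that produces it satisfies

$$\Phi M_j=I_\kappa,\qquad\Phi M_l=0\quad(l\ne j,\rho).\tag{10}$$

It follows that $\Phi(g_l\otimes I_\nu)$ has rank $\kappa$ for every $l\ne\rho$. For $l=j$ this is immediate from $M_j=(g_j\otimes I_\nu)Y_j$. For $l\ne j$, suppose that $z\Phi(g_l\otimes I_\nu)=0$. Then (10) and (b) give $z\Phi=0$, so $z=z\Phi M_j=0$.

These rank conditions concern $\Phi$ alone. They imply that, for unconditioned $Y$, the $n-1$ matrices $\Phi M_l$, $l\ne\rho$, are independent and uniform. Hence, conditioned on $\mathcal E$, the equations (10) have probability at most $(1+\epsilon)|\mathbb K|^{-(n-1)\kappa^2}$. Since $(n-1)\kappa^2=\kappa\cdot k\nu$, this proves (9).

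***4) Exact privacy and rate.*** Let $P_j^*=\min_vP_j^{(v)}$ pointwise. By (9), each $(1+\epsilon)\Pi^{\otimes\mu}-P^{(v)}_j$ is nonnegative and has total mass $\epsilon$. Hence $P_j^*$ has mass at least $1-\mu\epsilon$.

The user sends a preliminary query $F$ with probability $P_j^*(F)/P_j^{(v)}(F)$. Otherwise, the user requests all of $C_j$ and computes the answer locally. The transmitted query equals $F$ with probability $P_j^*(F)$ for every $v$, so privacy is exact.

The expected download is at most $n\kappa(1-n^{-\mu})+n\mu\epsilon f\nu$ symbols of $\mathbb K$. As $e\to\infty$, the rates of these linear protocols therefore reach $\nu/[n\kappa(1-n^{-\mu})]$, which is (4).

### E. A Nonlinear Scheme over Large Fields

We prove Theorem 3. The answers are field traces, as in [13], [15], [19], and interference is aligned by means of monomials, in the spirit of [20].

***1) The code.*** Let $\mathcal P$ be the set of the $\tau$ ordered pairs of distinct elements of $[1:k]$. For each $\sigma=(i,i')\in\mathcal P$, fix a bijection

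$$\eta_\sigma:[1:k]\to\{2^0-1,\,2^1-1,\dots,2^{k-1}-1\},\qquad\eta_\sigma(i)=1,\quad\eta_\sigma(i')=0.$$

Index the databases by $a\in[0:h]^{\mathcal P}$. Given elements $b_{\sigma,c}\in\mathbb F_q$ for $\sigma\in\mathcal P$ and $c\in[0:h]$, put

$$g_{i,a}=\prod_\sigma b_{\sigma,a_\sigma}^{\eta_\sigma(i)},\qquad\lambda_a=\prod_\sigma b_{\sigma,a_\sigma}.$$

We choose these elements so that:

1. all of them are nonzero;
2. all $k\times k$ minors of $(g_{i,a})$ are nonzero, so that the code is MDS;
3. the $h^\tau$ products $\omega_a=\prod_\sigma(b_{\sigma,a_\sigma}-b_{\sigma,0})$, $a\in[1:h]^{\mathcal P}$, form a basis of $\mathbb F_q$ over $\mathbb F_{q_0}$.

Write the $b_{\sigma,c}$ in coordinates over $\mathbb F_{q_0}$. The requirements then ask that certain polynomials in the coordinates do not vanish, and the number and degrees of these polynomials depend only on $k$ and $h$. For large $q_0$, it suffices by the Schwartz–Zippel lemma to show that each polynomial is nonzero. This is clear for the first requirement.

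For the second, expand the minor on distinct columns $a^1,\dots,a^k$ over permutations $\pi$. In the term of $\pi$, the exponent of $b_{\sigma,c}$ is $\sum_{l\in\mathcal J}\eta_\sigma(\pi(l))$, where $\mathcal J=\{l:a^l_\sigma=c\}$. Adding $|\mathcal J|$ gives a sum of distinct powers of two, so the exponent determines the set $\pi(\mathcal J)$. Since the $a^l$ are distinct, every singleton is an intersection of such sets $\mathcal J$. The monomial therefore determines $\pi$, and no terms cancel.

For the third, write $\mathbb F_q=\mathbb F_{q_0}(\theta)$ and number the pairs $\sigma=0,\dots,\tau-1$. The choice $b_{\sigma,0}=0$ and $b_{\sigma,c}=\theta^{(c-1)h^\sigma}$ for $c\ge1$ gives the basis $1,\theta,\dots,\theta^{h^\tau-1}$. So the corresponding determinant is a nonzero polynomial.

***2) Queries and answers.*** We describe the protocol for one row, so that $W_i^{(m)},X^{(v)}\in\mathbb F_q$. The user draws independent uniform $R_1,\dots,R_f\in\mathbb F_q$ and sends database $a$ the elements

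$$Q_{a,m}=R_m+\sum_{i=1}^k(V_{v,m})_i\,\frac{\lambda_a}{g_{i,a}},\qquad m\in[1:f].$$

This query is uniform and hence private. With $\operatorname{Tr}$ the trace from $\mathbb F_q$ to $\mathbb F_{q_0}$, the answer is

$$A_a=\operatorname{Tr}\Bigl(\sum_mQ_{a,m}\sum_{i'}g_{i',a}W_{i'}^{(m)}\Bigr).$$

***3) Recovery and rate.*** In the expansion of $A_a$, the terms with $i=i'$ add up to $\operatorname{Tr}(\lambda_aX^{(v)})$. Every other term depends on $a$ only through $g_{i',a}$, or only through $\lambda_ag_{i',a}/g_{i,a}$ with $i\ne i'$. For $\sigma=(i,i')$, the exponent of $b_{\sigma,a_\sigma}$ in both expressions is zero. Thus each unwanted term is constant in at least one coordinate of $a$.

For $a\in[1:h]^{\mathcal P}$ and $\mathcal S\subseteq\mathcal P$, let $a[\mathcal S]$ be $a$ with the entries in $\mathcal S$ replaced by $0$. Taking a difference in every coordinate removes the unwanted terms:

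$$\sum_{\mathcal S\subseteq\mathcal P}(-1)^{|\mathcal S|}A_{a[\mathcal S]}=\operatorname{Tr}\bigl(\omega_aX^{(v)}\bigr).$$

Since the $\omega_a$ form a basis, these traces determine $X^{(v)}$. The user obtains $h^\tau$ symbols of $\mathbb F_{q_0}$ per row from $(h+1)^\tau$ downloaded ones. With $\beta=h^\tau$ rows, each answer fills exactly one $q$-ary symbol. This proves Theorem 3.

## V. Converse Proof

Fix a protocol. Let $\gamma=1$ if it is linear, and $\gamma=\min\{q-1,k\}$ otherwise. In particular, $\gamma=1$ whenever $q=2$. We first give a reduction to replicated data, from which both upper bounds follow.

Let $\mathscr D$ be a subcode with basis $w_1G,\dots,w_sG$, where the $w_i\in\mathbb F_q^k$ are row vectors. Let $\Lambda_j$ be the set of nonzero values among $w_1g_j,\dots,w_sg_j$. Let $Z=(Z_1|\cdots|Z_f)$ be uniform in $\mathbb F_q^{\beta\times f}$ and independent of the queries. Define

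$$B_j^{(v)}=\Bigl(\psi_j\bigl(Q_j^{(v)},\lambda Z\bigr)\Bigr)_{\lambda\in\Lambda_j},\qquad S^{(v)}=\Bigl(\sum_mZ_mw_iV_{v,m}\Bigr)_{i\in[1:s]}.$$

We regard the $B_j^{(v)}$ as answers from databases that all store $Z$. By privacy, the joint distribution of $(Z,Q^{(v)}_{\mathcal T},B^{(v)}_{\mathcal T})$ does not depend on $v$ for any $\mathcal T\in\mathscr T$.

**Lemma 3.** *The following hold.*

1. *$B_j$ is constant for $j\notin\chi(\mathscr D)$, and $H(B_j\mid Q_j)\le\gamma H(A_j\mid Q_j)$ for all $j$.*
2. *$H\bigl(S^{(v)}\mid B^{(v)}_{[1:n]},Q^{(v)}\bigr)=0$ for all $v$.*

*Proof.* The set $\Lambda_j$ is empty for $j\notin\chi(\mathscr D)$, and always $|\Lambda_j|\le\min\{q-1,k\}$. For $\lambda\ne0$, the matrix $\lambda Z$ has the same distribution as $C_j$. So each component of $B_j$ has conditional entropy $H(A_j\mid Q_j)$. In a linear protocol, all components are known multiples of $\psi_j(Q_j,Z)$. This proves the first statement.

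For the second, fix a value of $Q^{(v)}$ of positive probability. Let $z,z'$ be values of $Z$ that give the same $B^{(v)}_{[1:n]}$, and fix $i$. Compare the two message realizations

$$W^{(m)}=z_mw_i\quad(m\in[1:f])\qquad\text{and}\qquad W^{(m)}=z'_mw_i\quad(m\in[1:f]).$$

Database $j$ stores $(w_ig_j)z$ in the first case and $(w_ig_j)z'$ in the second. If $w_ig_j=0$, these contents coincide. Otherwise $w_ig_j\in\Lambda_j$, and the two answers coincide by assumption. So the user receives the same $n$ answers in both cases.

Both realizations have positive probability given the queries. By the recovery condition they have the same value of $X^{(v)}$, that is,

$$\sum_mz_mw_iV_{v,m}=\sum_mz'_mw_iV_{v,m}.$$

This holds for every $i$, so $z$ and $z'$ give the same $S^{(v)}$. ∎

Because $Z$ is independent of the queries, conditioning on all queries is the same as conditioning on $Q_{\mathcal T}$ in any entropy that involves only $B_{\mathcal T}$ and functions of $Z$. We use this below, also for single databases.

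### A. Upper Bounds of Theorem 1

Fix $\mathscr D$ of dimension $s\ge1$ and $\mathcal T\in\mathscr T$. Choose column vectors $y_1,\dots,y_s$ with $w_iy_i=1$ and $w_{i'}y_i=0$ for $i'\neq i$. Since $Nsp\le f$, we can pick distinct message indices $m(\ell,i,c)$ for $\ell\in[1:N]$, $i\in[1:s]$, and $c\in[1:p]$.

Define candidate $\ell$ as follows. The coefficient of message $m(\ell,i,c)$ has $y_i$ in column $c$ and zeros elsewhere, and all other coefficients are zero. Then $S^{(\ell)}$ lists the $sp$ columns $Z_{m(\ell,i,c)}$. Hence $S^{(1)},\dots,S^{(N)}$ are independent, each with entropy $s\mathsf L$. By Lemma 3 and the chain rule,

$$s\mathsf L=I\bigl(S^{(\ell)};B^{(\ell)}_{[1:n]}\mid Q^{(\ell)}\bigr)\le I\bigl(S^{(\ell)};B_{\mathcal T}\mid Q_{\mathcal T}\bigr)+\sum_{j\notin\mathcal T}H(B_j\mid Q_j).\tag{11}$$

Privacy lets us evaluate the right-hand side under one distribution for all $\ell$. The independence of the $S^{(\ell)}$ then gives

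$$\sum_{\ell=1}^NI\bigl(S^{(\ell)};B_{\mathcal T}\mid Q_{\mathcal T}\bigr)\le H(B_{\mathcal T}\mid Q_{\mathcal T})\le\sum_{j\in\mathcal T}H(B_j\mid Q_j).\tag{12}$$

Put $x_j=\gamma H(A_j\mid Q_j)/\mathsf L$ and $\Delta=\sum_jx_j$. These numbers do not depend on $\mathscr D$ or $\mathcal T$, and $\mathsf R\le\gamma/\Delta$. Averaging (11) over $\ell$ and applying (12) and Lemma 3, we get

$$\sum_{j\in\chi(\mathscr D)\setminus\mathcal T}x_j\ge s-\frac\Delta N\ge s\Bigl(1-\frac\Delta N\Bigr).$$

If $\Delta<N$, then $x/(1-\Delta/N)$ is a robust cover. Thus $\Delta\ge\delta(1-\Delta/N)$, which rearranges to $1/\Delta\le1/\delta+1/N$. If $\Delta\ge N$, the last inequality holds trivially. In both cases

$$\mathsf R\le\gamma\Bigl(\frac1\delta+\frac1N\Bigr),$$

which completes the proof of Theorem 1.

### B. Upper Bound of Theorem 2

Take $\mathscr D=\mathscr C$, and let the $w_i$ be the unit vectors. Then $S^{(v)}$ is a rearrangement of $ZV_v$. Since the family is generic, $S^{(1)},\dots,S^{(\mu)}$ are independent, each with entropy $k\mathsf L$. We can now apply the recursion of Sun and Jafar [2]. Let

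$$\xi_\ell=\sum_{j=1}^nH\bigl(B_j\mid S^{(1)},\dots,S^{(\ell)},Q_j\bigr),\qquad\ell\in[0:\mu].$$

By privacy, $\xi_\ell$ does not depend on the demand. Evaluating under demand $\ell$ and using Lemma 3,

$$\begin{aligned}\xi_{\ell-1}&\ge H\bigl(B^{(\ell)}_{[1:n]}\mid S^{(1)},\dots,S^{(\ell-1)},Q^{(\ell)}\bigr)\\&=k\mathsf L+H\bigl(B^{(\ell)}_{[1:n]}\mid S^{(1)},\dots,S^{(\ell)},Q^{(\ell)}\bigr)\ \ge\ k\mathsf L+\frac{\xi_\ell}n.\end{aligned}$$

Since $\xi_\mu\ge0$, we obtain

$$\gamma\mathsf D\ge\xi_0\ge k\mathsf L\bigl(1+n^{-1}+\dots+n^{-(\mu-1)}\bigr).$$

For $\gamma=1$ this bounds the rate by (4), and condition (3) was not used. Together with Section IV-D, this proves Theorem 2.

## VI. Conclusion

With matrix coefficients, the asymptotic zero-error PLC capacity of every binary code is the reciprocal of the least weight of a robust cover, and the same holds for linear protocols over every field. This value is at most $1/k$, so the equality between computation and retrieval found in [7] does not extend beyond scalar coefficients in general. Over large fields, nonlinear protocols on suitable MDS codes recover almost the entire factor of $k$. We have not determined the unrestricted capacity of a general nonbinary code. Our converse also relies on atypical messages, so it leaves open the capacity with a vanishing probability of error.
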